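# Classifying Skip Connections in Infinite-Depth Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which features of the skip connections of a very deep network affect what it learns? Infinite-depth limits of training are known for the identity skip of a ResNet. We treat every fixed scalar wiring between layers that satisfies a mean-square bound, including multistep, dense, random and multi-stream wirings. We prove that two sequences of wirings train alike if and only if they have the same limiting densities of certain oriented trees. We then characterize the wirings that train like a neural ODE, with an error bound, and show that the first gradient step already decides this. Finally, we show that $k$ residual streams reproduce the training of any wiring up to $\mathcal O(k^{-1/2})$, independently of depth. This rate is optimal, even among streams with nonlinear, input-dependent mixing.

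## 1. Introduction

| Wiring | Weight with which layer $l$ reads layer $j<l$ | Weight with which the output reads layer $j$ | Limiting output after one step |
|---|---|---|---|
| ResNet | $1$ | $1$ | $\eta/3$ |
| Leapfrog | $2$ if $l-j$ is odd | $2$ if $L-j$ is even | $2\eta/3$ |
| Leapfrog, uniform readout | $2$ if $l-j$ is odd | $1$ | $\eta/3$ |
| Even layers only | $2$ if $j$ is even | $1$ | $2\eta/3$ |

*Table 1. Four consistent discretizations of the same ODE, after one gradient step of size $\eta$ on the problem of Section 2.3, as the depth $L\to\infty$. Unlisted weights are zero.*

When do two deep architectures, built from the same blocks but wired differently, learn the same function? In particular, when does a network that discretizes a neural ODE also train like one?

For the residual network, the answer is well developed. Marion, Wu, Sander and Biau [24] proved that training from a weight-tied initialization converges to the training of a neural ODE [6] as the depth grows. Chizat [7] obtained a quantitative limit for independent initialization. Later work treats growing embedding dimension [5], faster rates for outputs [14] and fluctuations [12]. All of these results concern a single residual stream with an identity skip.

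Many other wirings are in use. Multistep networks come from numerical integrators [23]. DenseFormer lets each layer read all earlier ones [26], and randomly wired networks draw their connections at random [31]. Hyper-connections carry several residual streams [35, 32]. Such architectures can be described by a triangular matrix that mixes layers across depth [21].

Much less is known about their limits. Integral equations have been proposed as continuous models [29], and convergence of the learning problem has been studied for dense connections [20], but these works do not follow the training dynamics. The analogy with ODEs can also mislead. Xu, Chen and Li [33] showed that the gradients of Leapfrog and two-stage Runge–Kutta networks do not converge to those of the ODE. Table 1 shows that the discrepancy reaches the trained output, and that it can occur even with the readout of a ResNet.

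We are led to three questions:

- *Which properties of a wiring can training detect?*
- *Which wirings train like the neural ODE?*
- *How many residual streams are needed to replace an arbitrary wiring?*

We settle these questions for fixed wirings, under the $1/L$ scaling, at fixed block dimension and for any fixed number of training steps. No smoothness, periodicity or randomness of the wiring is assumed.

The first answer is a complete set of invariants. Training detects exactly the densities of those oriented trees whose sinks are all attached to the output. The second answer is an explicit defect, which bounds the distance to the neural ODE and tends to zero exactly when training converges to it. For the ResNet, this gives the rate of [7] in mean square. The third answer is that $\Theta(\varepsilon^{-2})$ streams are necessary and sufficient for accuracy $\varepsilon$ at large depth. The benefit of more streams has been studied empirically [34], and we know of no earlier bound of this kind.

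Several of our tools have a history. Rooted trees index the order conditions of Runge–Kutta methods [4], and oriented trees index their counterparts in optimal control [17, 3]. Densities are the basic invariants of graph limit theory [22]. Tree densities characterize color refinement [11, 9, 16] and the distinguishing power of graph neural networks, where a Stone–Weierstrass argument is also used [2]. Related symmetries of computational graphs are studied in [27]. Forcing a limit through vanishing squares is the idea behind quasirandomness [8]. The new difficulty is that gradient descent cannot pass arbitrary messages, since its backward pass is dictated by its forward pass. We have to determine which trees it can still compute.

Section 2 sets up wirings and their training. Section 3 contains the three main results, Theorems 3.2, 3.5 and 3.6. Section 4 applies them to specific architectures. Appendix A outlines the two main constructions, and the supplementary sections complete all proofs.

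## 2. Preliminaries

### 2.1. Wirings and networks

Let $L$ be the depth and $h=1/L$. For an array $u=(u_l)_{l=1}^L$ of vectors, write
$$\langle u\rangle=h\sum_l u_l,\qquad \|u\|^2=h\sum_l|u_l|^2,\qquad \|u\|_\infty=\max_l|u_l|.$$
Products and functions of arrays are taken layer by layer.

A *wiring* is a triple $W=(a,K,b)$, where $a,b\in\mathbb R^L$ and $K\in\mathbb R^{L\times L}$ is strictly lower triangular. Given a block $f:\mathbb R^d\times\mathbb R^q\to\mathbb R^d$, it maps an input $x$ to an output $y$ by
$$z_l=a_lx+h\sum_{j<l}K_{lj}f(z_j,\theta_j),\qquad y=x+h\sum_{j}b_jf(z_j,\theta_j). \tag{2.1}$$
We write $\mathcal K=hK$ and $\mathcal K^*=hK^\top$ for the corresponding operators on arrays.

For $\Lambda\ge1$, let $\mathcal W_\Lambda$ be the set of wirings, of all depths, such that for all $l$,
$$|a_l|,\,|b_l|\le\Lambda,\qquad h\sum_jK_{lj}^2\le\Lambda^2,\qquad h\sum_jK_{jl}^2\le\Lambda^2 .$$
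It contains every wiring with entries bounded by $\Lambda$. By Cauchy–Schwarz,
$$|(\mathcal Ku)_l|^2\le\Lambda^2h\sum_{j<l}|u_j|^2,\qquad |(\mathcal K^*u)_l|^2\le\Lambda^2h\sum_{j>l}|u_j|^2. \tag{2.2}$$

Two families will recur.

- The *ResNet* $W^{\rm res}$ has $a=b=1$ and $K_{lj}=1$ for $j<l$.
- A *$k$-stream network* keeps a state $\mathsf s_l\in(\mathbb R^d)^k$. It starts from $\mathsf s_0=e\otimes x$ and computes
$$z_l=r_l^\top\mathsf s_{l-1},\qquad \mathsf s_l=M_l\mathsf s_{l-1}+h\,w_l\otimes f(z_l,\theta_l),\qquad y=r_{L+1}^\top\mathsf s_L. \tag{2.3}$$
Here $e,r_l,w_l\in\mathbb R^k$ and $M_l\in\mathbb R^{k\times k}$ act on the stream index, and $r_{L+1}^\top M_L\cdots M_1e=1$. This is the static form of hyper-connections [35]. Its wiring has $K_{lj}=r_l^\top M_{l-1}\cdots M_{j+1}w_j$.

### 2.2. Training of wired networks and neural ODEs

Finitely many training and test inputs can be stacked into one vector, on whose parts the block acts separately. We therefore use a single input $x$. The loss at step $t$ is $\ell_t(y)$, and its dependence on $t$ allows a prescribed sequence of minibatches.

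Let $hp_l$ be the gradient of the loss with respect to the output of block $l$. By the chain rule, $L\nabla_{\theta_l}\ell_t(y)=\partial_\theta f(z_l,\theta_l)^\top p_l$, and training reads
$$z^t=ax+\mathcal Kf(z^t,\theta^t), \tag{2.4a}$$
$$y^t=x+\langle b\,f(z^t,\theta^t)\rangle, \tag{2.4b}$$
$$p^t=b\,\nabla\ell_t(y^t)+\mathcal K^*\big(\partial_zf(z^t,\theta^t)^\top p^t\big), \tag{2.4c}$$
$$\theta^{t+1}=U_t\big(\theta^t,\ \partial_\theta f(z^t,\theta^t)^\top p^t\big). \tag{2.4d}$$
Gradient descent is $U_t(\theta,g)=\theta-\eta g$. Weight decay, layerwise clipping and momentum also have this form, since optimizer states can be kept in coordinates of $\theta$ that $f$ ignores.

We call $(f,x,(\ell_t),(U_t))$ a *training problem*. *Initializing from $\rho$* means that the $\theta_l^0$ are independent with law $\rho$. A point mass gives a weight-tied initialization.

The neural ODE, in the mean form of [7], is trained by
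$$\begin{aligned}
Z^t(s)&=x+\int_0^s\mathbb E_\omega f\big(Z^t(u),\Theta^t(u,\omega)\big)\,du,\qquad Y^t=Z^t(1),\\
P^t(s)&=\nabla\ell_t(Y^t)+\int_s^1\mathbb E_\omega\,\partial_zf\big(Z^t(u),\Theta^t(u,\omega)\big)^\top P^t(u)\,du,\\
\Theta^{t+1}&=U_t\big(\Theta^t,\ \partial_\theta f(Z^t,\Theta^t)^\top P^t\big),\qquad\Theta^0(s,\omega)=\omega,
\end{aligned} \tag{2.5}$$
where $\omega\sim\rho$. For a point mass, this is the usual neural ODE trained through its adjoint equation. We solve (2.5) on $J=[-\Lambda,\Lambda]$, which does not affect its values on $[0,1]$.

### 2.3. What the forward pass does not see

Take $f(z,\theta)=(\theta,z^{(1)})$ on $\mathbb R^2\times\mathbb R$, with $x=0$, $\ell(y)=-y^{(2)}$ and $\theta^0=0$. Superscripts in parentheses denote coordinates. Then $y^{(2)}=\langle b\,\mathcal K\theta\rangle$. One step of gradient descent gives $\theta^1=\eta\mathcal K^*b$, and the output becomes
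$$\eta\|\mathcal K^*b\|^2=\eta\,h^3\sum_{j,l,m}b_lK_{lj}\,b_mK_{mj}. \tag{2.6}$$
In the first and third rows of Table 1, $(\mathcal K^*b)_j=1-jh+\mathcal O(h)$. In the other two rows, it alternates between $0$ and $2(1-jh)+\mathcal O(h)$. This gives the last column.

The sum (2.6) counts a tree in which one layer feeds two layers, each of which feeds the output. A weight-tied forward pass only counts trees whose edges all lead to a single output connection. Training thus reads more of the wiring than evaluation does.

## 3. Infinite-depth training of wired networks

All training problems and initializations below satisfy the following conditions.

**Assumption 3.1.** a) Regularity: $f$ and the $\ell_t$ are $C^2$, and the $U_t$ are locally Lipschitz. b) Growth: for each $R$ there is $C_R$ such that $|f(z,\theta)|\le C_R(1+|z|)$ whenever $|\theta|\le R$. c) Bounded initialization: all $\theta_l^0$ lie in a fixed ball. In particular, $\rho$ has compact support.

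Two-layer perceptron blocks with $\tanh$ or GELU activation satisfy a) and b). Constants $C$ may depend on $\Lambda$, the training problem, the radius in c) and the step $t$. They never depend on the depth, on the wiring within $\mathcal W_\Lambda$, or on the number of streams.

### 3.1. A complete set of invariants

By a *tree* $T$ we mean a finite tree with vertex set $V$, with an orientation on each edge and two labels $\alpha_v,\beta_v\in\{0,1,2,\dots\}$ at each vertex. Its *density* in $W$ is
$$D_T(W)=h^{|V|}\sum_{i:V\to\{1,\dots,L\}}\ \prod_{v\in V}a_{i(v)}^{\alpha_v}\,b_{i(v)}^{\beta_v}\prod_{u\to v}K_{i(v)i(u)}. \tag{3.1}$$
Its *weight* is $\sum_v\beta_v$. A *sink* is a vertex with no outgoing edge. We call $T$ *admissible* if $\beta_v\ge1$ at every sink $v$. For example, (2.6) is $\eta$ times the density of an admissible tree of weight two.

**Theorem 3.2.** *Fix $\Lambda\ge1$.*

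*(a) For every training problem, law $\rho$, step $t$ and $\varepsilon>0$, there is an $\mathbb R^d$-valued polynomial $Q$ in finitely many admissible densities such that*
$$\mathbb E\,|y^t(W)-Q(W)|\le\varepsilon+CL^{-1/2}\qquad\text{for all }W\in\mathcal W_\Lambda .$$

*(b) For every admissible tree $T$ of weight $\nu$, there are a smooth block, an input, a linear loss, finitely many learning rates $\eta_i\in(0,1]$ and vectors $c_i$ such that*
$$D_T(W)=\sum_ic_i^\top\,y^{\nu-1}(W;\eta_i)\qquad\text{for all }W\in\mathcal W_\Lambda .$$
*Here $y^{\nu-1}(W;\eta)$ is the output after $\nu-1$ steps of gradient descent with learning rate $\eta$, started from $\theta^0=0$.*

For part (a) we first remove the randomness of the initialization. The *averaged network* has parameters $\bar\theta_l^t(\omega)$, with $\bar\theta_l^0(\omega)=\omega$, and obeys
$$\begin{aligned}
\bar z^t&=ax+\mathcal K\,\mathbb E_\omega f(\bar z^t,\bar\theta^t),\qquad \bar y^t=x+\langle b\,\mathbb E_\omega f(\bar z^t,\bar\theta^t)\rangle,\\
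\bar p^t&=b\,\nabla\ell_t(\bar y^t)+\mathcal K^*\big(\mathbb E_\omega\partial_zf(\bar z^t,\bar\theta^t)^\top\bar p^t\big),
\end{aligned} \tag{3.2}$$
together with (2.4d) for each $\omega$.

*Proof of Theorem 3.2.* We split
$$|y^t-Q|\le\underbrace{|y^t-\bar y^t|}_{\text{Term I}}+\underbrace{|\bar y^t-Q|}_{\text{Term II}} .$$
Term I has expectation at most $CL^{-1/2}$ by Lemma SM1.3. Lemma SM2.1 provides a $Q$ for which Term II is at most $\varepsilon$ on all of $\mathcal W_\Lambda$. This proves (a). Part (b) is proved in Section SM2.3. ∎

From now on, a *sequence* of wirings lies in one class $\mathcal W_\Lambda$ and has depths tending to infinity. Two sequences *train alike* if $y^t(W_n)-y^t(W_n')\to0$ in probability for every training problem, every $\rho$ and every $t$. A sequence *has a training limit* if all the $y^t(W_n)$ converge in probability to constants.

**Corollary 3.3.** *Two sequences train alike if and only if $D_T(W_n)-D_T(W_n')\to0$ for every admissible $T$. A sequence has a training limit if and only if all its admissible densities converge. Every sequence has a subsequence with a training limit.*

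*Proof.* Each density is bounded on $\mathcal W_\Lambda$ (Section SM2.1), and polynomials are uniformly continuous on bounded sets. So part (a) gives both "if" statements, and part (b) gives both "only if" statements. There are countably many trees, so a diagonal argument gives the last claim. ∎

The subsequence serves all blocks, data and optimizers at once. Also, if any optimizer of the form (2.4d) distinguishes two sequences on some problem, then plain gradient descent does so on some problem. It may need arbitrarily many steps.

**Proposition 3.4.** *For every $t_0$ there are two sequences in $\mathcal W_1$ that do not train alike, although $y^t(W_n)-y^t(W_n')\to0$ in probability for all $t\le t_0$, all training problems and all $\rho$.*

The proof is in Section SM2.4.

### 3.2. Wirings that train like the neural ODE

A wiring assigns to each layer a time $\tau_l=(\mathcal K1)_l\in J$. Let $\mathcal B$ be the set of $1$-Lipschitz functions $\psi:J\to[-1,1]$. The *defect* of $W$ is
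$$\begin{aligned}\Delta(W)=\|a-1\|+\|b-1\|+\sup_{\psi\in\mathcal B}\Big\{&\Big|\langle\psi(\tau)\rangle-\int_0^1\psi\Big|+\Big\|\mathcal K\psi(\tau)-\int_0^\tau\psi\Big\|\\&+\Big\|\mathcal K^*\psi(\tau)-\int_\tau^1\psi\Big\|\Big\}.\end{aligned}$$
It is small when $a$ and $b$ are close to one, the times are nearly uniform on $[0,1]$, the rows of $K$ integrate over the past, and its columns integrate over the future. For the ResNet, $\tau_l=(l-1)h$, and Riemann sums give $\Delta(W^{\rm res})=\mathcal O(h)$.

**Theorem 3.5.** *(a) For every training problem, $\rho$, $t$ and $W\in\mathcal W_\Lambda$,*
$$\Big(\mathbb E\big[\,|y^t-Y^t|^2+\|z^t-Z^t(\tau)\|^2+\|\theta^t-\Theta^t(\tau,\theta^0)\|^2\,\big]\Big)^{1/2}\le C\big(\Delta(W)+L^{-1/2}\big).$$
*The term $L^{-1/2}$ can be dropped when $\rho$ is a point mass.*

*(b) For a sequence $(W_n)$, the following are equivalent:*

1. *$\Delta(W_n)\to0$.*
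2. *$y^t(W_n)\to Y^t$ in probability for every training problem, $\rho$ and $t$.*
3. *$y^t(W_n)\to Y^t$ for $t=0$ and $t=1$, for every problem with a linear loss trained by gradient descent from $\theta^0=0$.*

In contrast with Proposition 3.4, agreement with the neural ODE for one step forces agreement at every step. The reason is that the defect can be controlled by squares that involve only trees of weight at most two.

*Proof of Theorem 3.5.* Set $\hat z^t=Z^t(\tau)$, $\hat y^t=Y^t$, $\hat p^t=P^t(\tau)$ and $\hat\theta_l^t=\Theta^t(\tau_l,\theta_l^0)$. These satisfy (2.4d) exactly. Omit the index $t$, and put $F=\mathbb E_\omega f(Z,\Theta)$ and $G=\mathbb E_\omega\partial_zf(Z,\Theta)^\top P$. Both are bounded and Lipschitz on $J$ by Lemma SM1.1.

The residuals in (2.4a), (2.4b) and (2.4c) are, in order,
$$\begin{array}{ccccc}
(1-a)x&+&\int_0^\tau F-\mathcal KF(\tau)&+&\mathcal K\big[F(\tau)-f(\hat z,\hat\theta)\big],\\[4pt]
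\langle(1-b)F(\tau)\rangle&+&\int_0^1F-\langle F(\tau)\rangle&+&\big\langle b\,[F(\tau)-f(\hat z,\hat\theta)]\big\rangle,\\[4pt]
\underbrace{(1-b)\nabla\ell(Y)}_{\text{Term I}}&+&\underbrace{\textstyle\int_\tau^1G-\mathcal K^*G(\tau)}_{\text{Term II}}&+&\underbrace{\mathcal K^*\big[G(\tau)-\partial_zf(\hat z,\hat\theta)^\top\hat p\big]}_{\text{Term III}} .
\end{array}$$
In each line, Terms I and II have norm at most $C\Delta(W)$. The bracketed array in Term III has independent, centered, bounded entries, and it vanishes when $\rho$ is a point mass. So Term III has mean square at most $Ch$ by (SM.2). The stability estimate of Lemma SM1.2 now gives (a).

In (b), statement 1 implies 2 by (a), and 2 clearly implies 3. Section SM3 shows that 3 implies 1. ∎

### 3.3. The number of residual streams

A general wiring must keep the outputs of all earlier blocks available. A $k$-stream network keeps only $k$ vectors. The next theorem determines the cost of this restriction.

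**Theorem 3.6.** *Let $k\ge1$.*

*(a) For every $W\in\mathcal W_\Lambda$ there is a wiring $W'\in\mathcal W_\Lambda$ of the same depth, realized by $k+2$ streams with all $M_l=I$, with the following property. For every training problem, every common initialization and every $t$,*
$$|y^t(W)-y^t(W')|+\|\theta^t(W)-\theta^t(W')\|\le\frac{C}{\sqrt k}.$$

*(b) Let $f(z,\theta)=(\theta^{(1)},\theta^{(2)}z^{(1)})$ on $\mathbb R^2\times\mathbb R^2$, and let $x=0$. For every $L\ge128k^2$ there is $W\in\mathcal W_1$ of depth $L$ with the following property. For every continuous map $g$ into $\mathbb R^{2k}$ and every map $G$,*
$$\sup_{\theta\in[-1,1]^{2L}}\Big|\,y(W;\theta)-G\big(g(\theta_1,\dots,\theta_{\lfloor L/2\rfloor}),\ \theta_{\lfloor L/2\rfloor+1},\dots,\theta_L\big)\Big|\ge\frac1{80\sqrt k}.$$

In (a), the wiring $W'$ is chosen before the block, the data, the optimizer and the initialization. In (b), $g$ stands for the content of $k$ streams halfway through the network. The lower bound therefore covers (2.3). It also covers any variant whose reading, writing and mixing depend continuously on the current state. So static streams without mixing already attain the optimal worst-case rate.

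*Proof of Theorem 3.6.* Lemma SM4.1 gives vectors $r_l,w_l\in\mathbb R^k$ such that $K'_{lj}=r_l^\top w_j\mathbf 1_{j<l}$ satisfies
$$W'=(a,K',b)\in\mathcal W_\Lambda,\qquad\|\mathcal K-\mathcal K'\|_{\rm op}\le\Lambda/\sqrt k .$$
To realize $W'$, use $k$ streams that start at zero, are written with $w_l$ and are read with $r_l$. One more stream holds $x$ and is read with weight $a_l$. The last stream starts at $x$, is written with weight $b_l$, and supplies the output.

The trajectory of $W$ is bounded by Lemma SM1.1. It therefore satisfies the equations (2.4) of $W'$ with residuals at most $C\|\mathcal K-\mathcal K'\|_{\rm op}$. Lemma SM1.2 gives (a). Part (b) is proved in Section SM4.2. ∎

## 4. Examples

Since $\|\tau-\tau'\|\le\|\mathcal K-\mathcal K'\|_{\rm op}$ for wirings of equal depth, comparison with the ResNet gives
$$\Delta(W)\le C\big(h+\|a-1\|+\|b-1\|+\|\mathcal K-\mathcal K^{\rm res}\|_{\rm op}\big). \tag{4.1}$$
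As in Theorem 3.5, the network and the ODE are always trained with the same update rule.

### 4.1. Networks from numerical integrators

An explicit multistep network computes
$$z_l=\sum_{i=1}^mA_iz_{l-i}+h\sum_{i=1}^mB_if(z_{l-i},\theta_{l-i}),\qquad 1\le l\le L+1,$$
and returns $y=z_{L+1}$. For indices $j\le0$ we set $z_j=x$ and omit the block. Let $A(w)=\sum A_iw^i$ and $B(w)=\sum B_iw^i$. We make the usual assumptions:

- consistency, $A(1)=1$ and $B(1)=A'(1)$;
- zero-stability, meaning that $1-A$ has no zeros in $|w|<1$ and only simple zeros on $|w|=1$;
- $1-A$ and $B$ have no common zero.

Then $a=1$, $K_{lj}=\kappa_{l-j}$ and $b_j=\kappa_{L+1-j}$, where $\sum_n\kappa_nw^n=B(w)/(1-A(w))$. Partial fractions give
$$\kappa_n=1+\sum_\zeta\mu_\zeta\zeta^{-n}+(\text{an absolutely summable sequence}).$$
Here $\zeta$ runs over the zeros of $1-A$ on the unit circle other than $1$, and each $\mu_\zeta$ is nonzero. The partial sums of $\kappa_n-1$ are bounded, so $\tau_l=lh+\mathcal O(h)$. Summation by parts then shows that the supremum in $\Delta$ is $\mathcal O(h)$. Hence
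$$\Delta=\|b-1\|+\mathcal O(h),\qquad\|b-1\|^2\to\sum_\zeta|\mu_\zeta|^2 .$$
Such a network trains like the neural ODE if and only if $1$ is the only zero on the unit circle. If the readout is replaced by $b=1$, then every such network does, with $\Delta=\mathcal O(h)$.

Next, consider an explicit $m$-stage Runge–Kutta method with weights $\gamma_1,\dots,\gamma_m$, where each stage is a layer with its own parameters. Then $b$ repeats the pattern $(m\gamma_1,\dots,m\gamma_m)$, so $\Delta\to0$ requires all $\gamma_i=1/m$. In that case $K$ differs from $K^{\rm res}$ only in diagonal blocks of size $m$, and (4.1) gives $\Delta=\mathcal O(h)$. Thus Heun's second-order method trains like the neural ODE, and the classical fourth-order method does not.

### 4.2. Wide, random and multi-stream networks

A ResNet with $N$ blocks of $M$ parallel units is a wiring with $L=NM$, in which each unit reads all units of earlier blocks. Here $\|\mathcal K-\mathcal K^{\rm res}\|_{\rm op}\le1/N$. Theorem 3.5 gives the error $\mathcal O(1/N+1/\sqrt{NM})$, which is the rate of [7].

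Now take $a=b=1$, keep each connection independently with a fixed probability $\pi$, and give it weight $1/\pi$. An $L\times L$ matrix with independent, centered, uniformly bounded entries has expected operator norm $\mathcal O(\sqrt L)$ [28, Section 4.4]. So $\mathbb E\Delta=\mathcal O(L^{-1/2})$, and dense random wiring has the same limit as the ResNet.

Finally, consider (2.3) with fixed $k$ and $e=(1,\dots,1)$. Let the $r_l$ be probability vectors, and let the $w_l$ be uniformly bounded with mean entry $1$. Suppose the $M_l$ are doubly stochastic, as in [32], with entries bounded below by a positive constant. Their products converge geometrically to the averaging matrix. Hence $a=1$, and $K_{lj}-1$ and $b_j-1$ decay geometrically in $l-j$ and $L-j$. By (4.1), $\Delta=\mathcal O(L^{-1/2})$. Streams that mix this strongly train like a single stream.

## 5. Conclusions

We classified fixed wirings by their infinite-depth training, identified those whose limit is the neural ODE, and found the optimal rate at which residual streams can replace them.

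The results have limits. The constants depend on the block dimension and the number of steps, so we make no claim about infinite training time. The necessity statements range over all smooth blocks, and a particular block may distinguish fewer wirings. Theorem 3.6 compares networks that start from the same block parameters. Apart from its lower bound, our results do not cover wirings that are themselves trained or depend on the input. That case, and the $L^{-1/2}$ scaling of the blocks, are left open.

## Appendix A. Proof Strategy of Theorems 3.2 and 3.6

### A.1. Proof Strategy for Theorem 3.2

Training builds arrays through layerwise functions, $\mathcal K$, $\mathcal K^*$ and averages. It applies $\mathcal K^*$ and averages only to arrays that originate from a factor $b$. This is why only admissible trees occur.

For the converse, we cut an admissible tree of weight $\nu$ into $\nu$ pieces, each of which a forward pass can evaluate. One parameter coordinate is placed at each cut. Gradient descent writes the value of one piece into that coordinate, and the next piece reads it. The pieces also act back on one another, but only at higher order in the learning rate. The density is then a single coefficient of a polynomial in $\eta$.

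### A.2. Proof Strategy for Theorem 3.6

Low-rank approximation at rate $k^{-1/2}$ is familiar from weak regularity [13]. Here the approximant must also be cut to its lower triangle, which can enlarge the error, and it must stay in $\mathcal W_\Lambda$. We meet both requirements by treating the upper triangle as missing data in the nuclear-norm completion problem of [25].

The lower bound uses the Borsuk–Ulam theorem, as in the theory of continuous widths [10]. The parametrization of Hobby and Rice [18] produces two opposite parameter vectors, with many entries $\pm1$, that the streams cannot tell apart.

# Supplementary Material

## SM1. A-priori estimates

We use a discrete Gronwall inequality. If $|u_l|^2\le|v_l|^2+ch\sum_{j<l}|u_j|^2$ for all $l$, then
$$\|u\|^2\le e^c\|v\|^2,\qquad\|u\|_\infty^2\le e^c\|v\|_\infty^2. \tag{SM.1}$$
Indeed, $S_l=h\sum_{j\le l}|u_j|^2$ satisfies $S_l\le(1+ch)S_{l-1}+h|v_l|^2$, which gives the first bound. Induction gives $|u_l|^2\le(1+ch)^{l-1}\|v\|_\infty^2$, and hence the second. The same holds with $j>l$ in place of $j<l$.

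**Lemma SM1.1.** *For each $t$, all variables in (2.4), (3.2) and (2.5) are bounded by $C$, uniformly in $l$, $\omega\in\operatorname{supp}\rho$ and $s\in J$. Moreover, $Z^t$, $P^t$ and $\Theta^t(\cdot,\omega)$ are $C$-Lipschitz on $J$.*

*Proof.* Suppose $\|\theta^t\|_\infty\le C$. The growth condition and (2.2) give
$$|z_l^t|^2\le C+Ch\sum_{j<l}|z_j^t|^2 .$$
So $z^t$ is bounded by (SM.1), and hence so are $y^t$, $\nabla\ell_t(y^t)$ and $\partial_zf(z^t,\theta^t)$. Then $|p_l^t|^2\le C+Ch\sum_{j>l}|p_j^t|^2$, so $p^t$ is bounded. By (2.4d), so is $\theta^{t+1}$. Induction proves the claim for (2.4), and the proof for (3.2) is identical.

For (2.5), suppose $\Theta^t$ is bounded and Lipschitz in $s$. The vector field for $Z^t$ is locally Lipschitz with linear growth. So $Z^t$ exists on $J$ and is bounded, with bounded derivative. The same holds for $P^t$, which solves a linear equation with bounded coefficients. The update is locally Lipschitz, so $\Theta^{t+1}$ is bounded and Lipschitz in $s$. ∎

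**Lemma SM1.2 (Stability).** *Let $(\hat z,\hat y,\hat p,\hat\theta)$ be given at steps $0,\dots,t$, with entries bounded by $\hat R$ and with $\hat\theta^0=\theta^0$. Suppose they satisfy (2.4d) exactly, and (2.4a)–(2.4c) with residuals of norm at most $\delta$. Then, with $C$ depending also on $\hat R$,*
$$\|z^t-\hat z^t\|+|y^t-\hat y^t|+\|p^t-\hat p^t\|+\|\theta^t-\hat\theta^t\|\le C\delta .$$

*Proof.* By Lemma SM1.1, all arguments lie in a fixed compact set, on which every nonlinear map in (2.4) is Lipschitz. Suppose $\|\theta-\hat\theta\|\le C\delta$ at some step, as is true at step $0$. Let $v$ be the residual in (2.4a). By (2.2),
$$|z_l-\hat z_l|^2\le2|v_l|^2+C\delta^2+Ch\sum_{j<l}|z_j-\hat z_j|^2 .$$
So $\|z-\hat z\|\le C\delta$ by (SM.1), and (2.4b) gives $|y-\hat y|\le C\delta$. With $v'$ the residual in (2.4c), we then have
$$|p_l-\hat p_l|^2\le2|v_l'|^2+C\delta^2+Ch\sum_{j>l}|p_j-\hat p_j|^2 .$$
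So $\|p-\hat p\|\le C\delta$. Finally, (2.4d) gives $\|\theta-\hat\theta\|\le C\delta$ at the next step. ∎

If the entries of an array $\xi$ are independent, centered and bounded by $c$, then adding variances gives
$$\mathbb E\|\mathcal K\xi\|^2,\quad\mathbb E\|\mathcal K^*\xi\|^2,\quad\mathbb E|\langle b\,\xi\rangle|^2\ \le\ c^2\Lambda^2h. \tag{SM.2}$$
The next lemma uses the standard coupling from propagation of chaos, which was applied to ResNets in [7].

**Lemma SM1.3.** *When initializing from $\rho$, $\ \mathbb E|y^t-\bar y^t|^2\le Ch$.*

*Proof.* Apply Lemma SM1.2 with $\hat z=\bar z$, $\hat y=\bar y$, $\hat p=\bar p$ and $\hat\theta_l=\bar\theta_l(\theta_l^0)$. The first three are deterministic. So each residual is $\mathcal K\xi$, $\langle b\,\xi\rangle$ or $\mathcal K^*\xi$, where $\xi_l$ is a bounded, centered function of $\theta_l^0$ alone. Let $\delta^2$ be the sum of their squared norms over steps $0,\dots,t$. Then $\mathbb E\delta^2\le Ch$ by (SM.2). ∎

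## SM2. Proof of Theorem 3.2 and Proposition 3.4

### SM2.1. Rooted trees

For a tree $T$ with root $r$, define the array $\varphi_{T,r}$ as follows. Its $l$-th entry is the sum (3.1) restricted to $i(r)=l$, with prefactor $h^{|V|-1}$. Thus $D_T=\langle\varphi_{T,r}\rangle$.

Call a rooted tree *semi-admissible* if $\beta_v\ge1$ at every sink other than the root. The arrays $1$ and $a$ come from semi-admissible one-vertex trees, and $b$ comes from an admissible one. The following rules are immediate from the definitions.

- **(R1)** Multiplying two arrays glues their trees at the root and adds the root labels. Weights add. If both trees are semi-admissible, so is the result. If one of them is moreover admissible, so is the result.
- **(R2)** Applying $\mathcal K$ adds a new root $r'$ with zero labels and an edge $r\to r'$. This preserves the weight and semi-admissibility.
- **(R3)** Applying $\mathcal K^*$ adds a new root $r'$ with zero labels and an edge $r'\to r$. This preserves the weight and admissibility.

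Every rooted tree is built from one-vertex trees by these three operations. By (2.2), each $\varphi_{T,r}$ and each $D_T$ is therefore uniformly bounded on $\mathcal W_\Lambda$.

### SM2.2. Training depends only on admissible densities

Let $\mathfrak S$ be the closure of the polynomials in admissible densities under uniform convergence on $\mathcal W_\Lambda$.

**Lemma SM2.1.** *Each coordinate of $\bar y^t$ belongs to $\mathfrak S$.*

*Proof.* Consider bounded functions of $(W,l,\omega)$, where $W\in\mathcal W_\Lambda$, $l$ is a layer of $W$ and $\omega\in\operatorname{supp}\rho$. We use the supremum norm over all three arguments. Let $\mathfrak A$ be the closed linear span of the functions
$$c(W)\,g(\omega)\,(\varphi_{T,r})_l,$$
with $c\in\mathfrak S$, $g$ continuous and $(T,r)$ semi-admissible. Define $\mathfrak I\subset\mathfrak A$ in the same way, with $T$ admissible.

By (R1), $\mathfrak A$ is a closed algebra and $\mathfrak I$ is a closed ideal in it. The algebra contains $1$, $a$ and the coordinates of $\omega$, and the ideal contains $b$. By the Weierstrass theorem, a continuous function of finitely many elements of $\mathfrak A$ lies in $\mathfrak A$, and likewise for $\mathfrak S$.

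The operators $\mathbb E_\omega$, $\mathcal K$, $\mathcal K^*$ and $\langle\cdot\rangle$ are bounded, so their action can be checked on the spanning functions. We find that $\mathbb E_\omega$ preserves $\mathfrak A$ and $\mathfrak I$, and that
$$\mathcal K\mathfrak A\subset\mathfrak A,\qquad\mathcal K^*\mathfrak I\subset\mathfrak I,\qquad\langle\mathbb E_\omega\mathfrak I\rangle\subset\mathfrak S .$$

Below, membership is meant coordinate by coordinate. Suppose $\bar\theta^t\in\mathfrak A$, which holds for $t=0$. Multiply $f$ by a smooth compactly supported function of $z$ that equals $1$ on a ball containing all values of $\bar z^t$. The product $\tilde f$ is globally Lipschitz in $z$ for the bounded values taken by $\bar\theta^t$. Define
$$z^{[0]}=0,\qquad z^{[m+1]}=ax+\mathcal K\,\mathbb E_\omega\tilde f(z^{[m]},\bar\theta^t).$$
Every iterate lies in $\mathfrak A$. By (2.2),
$$|z_l^{[m+1]}-\bar z_l^t|^2\le Ch\sum_{j<l}|z_j^{[m]}-\bar z_j^t|^2 .$$
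Induction gives $|z_l^{[m]}-\bar z_l^t|^2\le\|\bar z^t\|_\infty^2\,(Clh)^m/m!$. The convergence is thus uniform over $\mathcal W_\Lambda$, and $\bar z^t\in\mathfrak A$.

It follows that $bf(\bar z^t,\bar\theta^t)\in\mathfrak I$. Hence $\bar y^t\in\mathfrak S$ and $b\nabla\ell_t(\bar y^t)\in\mathfrak I$. The iterates
$$p^{[0]}=0,\qquad p^{[m+1]}=b\nabla\ell_t(\bar y^t)+\mathcal K^*\big(\mathbb E_\omega\partial_zf(\bar z^t,\bar\theta^t)^\top p^{[m]}\big)$$
lie in $\mathfrak I$. They converge uniformly to $\bar p^t$ by the same estimate with the layers reversed. So $\bar p^t\in\mathfrak I$, and (2.4d) gives $\bar\theta^{t+1}\in\mathfrak A$. This closes the induction. ∎

### SM2.3. Gradient descent computes every admissible density

We prove Theorem 3.2(b) in four steps.

**Step 1: cutting the tree.** Let $(T,r)$ be admissible of weight $\nu$. Follow outgoing edges from $r$ until a sink $w$ is reached, so that $\beta_w\ge1$. Let $S$ be the set of vertices with a directed path to $w$, including $w$ itself. It contains $r$ and spans a subtree whose edges all point toward $w$.

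Delete the edges of this subtree, set $\alpha_v=0$ for $v\in S$, and lower $\beta_w$ by one. What remains is a forest with one component $T_v$ for each $v\in S$, which we root at $v$.

Every edge entering a vertex of $S$ has been deleted, so all remaining edges at $v$ are outgoing. The other vertices of $T_v$ keep all their edges and labels. Hence $T_v$ is admissible, unless it is a single vertex with zero labels. We discard the components of the latter kind and call the others the *children* of $(T,r)$. Their weights sum to $\nu-1$.

Root the given tree arbitrarily, call it $o$, and apply this procedure recursively. We obtain a finite family of *pieces* $\sigma$, arranged in a hierarchy with $o$ at the top. Each piece is an admissible rooted tree, with array $\varphi_\sigma$ and weight
$$\nu_\sigma=1+\sum_{\sigma'\text{ child of }\sigma}\nu_{\sigma'} .$$

**Step 2: the block.** Give the block one scalar parameter $\theta^\sigma$ for each piece $\sigma\ne o$, or a dummy parameter if there is no such piece. Set $\theta^o=1$.

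Fix a piece $\sigma$, with its $r$, $w$ and $S$. For $v\in S$, let $\vartheta^v$ be the parameter of the child rooted at $v$, or $1$ if there is none. Using the labels $\alpha_v$ of the piece $\sigma$, define
$$O_\sigma(\theta)=h^{|S|}\sum_{i:S\to\{1,\dots,L\}}b_{i(w)}\,\theta^\sigma_{i(r)}\prod_{v\in S}a_{i(v)}^{\alpha_v}\,\vartheta^v_{i(v)}\prod_{u\to v\text{ in }S}K_{i(v)i(u)} .$$
We can write $O_\sigma=\langle\theta^\sigma\Phi_\sigma\rangle$, where the array $\Phi_\sigma$ is multilinear in the parameter arrays of the children. Summing first over the vertices of each child shows that
$$\Phi_\sigma=\varphi_\sigma\quad\text{when }\theta^{\sigma'}=\varphi_{\sigma'}\text{ for every child }\sigma'. \tag{SM.3}$$

All the $O_\sigma$ are output coordinates of one network with a polynomial block. The state has a coordinate $z^*$ with input $1$ and block component $0$, so that $z^*=a$. For each piece $\sigma$ and each $v\in S$, it has a coordinate $z^{\sigma,v}$ with input $0$ and block component
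$$f^{\sigma,v}(z,\theta)=(z^*)^{\alpha_v}\,\vartheta^v\,(\theta^\sigma)^{\mathbf 1_{v=r}}\prod_{u\to v\text{ in }S}z^{\sigma,u}.$$
Then $z^{\sigma,u}=\mathcal Kf^{\sigma,u}$. Substituting from the leaves of $S$ toward $w$ gives $y^{\sigma,w}=\langle bf^{\sigma,w}\rangle=O_\sigma$. We choose the linear loss whose value is $-\sum_{\sigma\ne o}O_\sigma$.

**Step 3: the lowest order in $\eta$.** For $\sigma\ne o$, the parameter $\theta^\sigma$ occurs only in $O_\sigma$ and in the output of its parent. Gradient descent therefore reads
$$\theta^{\sigma,t+1}=\theta^{\sigma,t}+\eta\,\Phi_\sigma(\theta^t)+\eta\,\Psi_\sigma(\theta^t).$$
Here $\Psi_\sigma=0$ if the parent is $o$. Otherwise $\Psi_\sigma$ is a polynomial in $\theta$, each of whose monomials contains a parameter of the parent.

Starting from zero, each $\theta^{\sigma,t}$ is a polynomial in $\eta$, with degree bounded in terms of $T$ and $t$ only. We claim that
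$$\theta^{\sigma,t}=c_\sigma(t)\,\eta^{\nu_\sigma}\varphi_\sigma+(\text{higher powers of }\eta), \tag{SM.4}$$
where
$$c_\sigma(0)=0,\qquad c_\sigma(t+1)=c_\sigma(t)+\prod_{\sigma'\text{ child of }\sigma}c_{\sigma'}(t),$$
and an empty product equals $1$.

The claim holds at $t=0$. Suppose it holds at step $t$ for all pieces. By multilinearity and (SM.3), $\eta\Phi_\sigma$ equals $\eta^{\nu_\sigma}\varphi_\sigma\prod_{\sigma'}c_{\sigma'}(t)$ plus higher powers. The parent has weight larger than $\nu_\sigma$, so $\eta\Psi_\sigma$ contains only higher powers. This proves (SM.4).

By induction on the weight, $c_\sigma(t)>0$ for $t\ge\nu_\sigma$. The children of $o$ have weights summing to $\nu-1$. So, at step $\nu-1$, (SM.3) and (SM.4) give
$$O_o=c\,\eta^{\nu-1}D_T(W)+(\text{higher powers of }\eta),$$
where $c>0$ does not depend on $W$. The degree of this polynomial is bounded independently of $W$. By Lagrange interpolation, its coefficient of $\eta^{\nu-1}$ is a fixed linear combination of its values at finitely many fixed $\eta_i\in(0,1]$.

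**Step 4: the growth condition.** For $\eta\le1$ and $t\le\nu-1$, all state and parameter arrays above are obtained from $1$, $a$ and $b$ by a bounded number of sums, products and applications of $\mathcal K$ and $\mathcal K^*$. They are thus uniformly bounded on $\mathcal W_\Lambda$. Multiply $f$ by a smooth compactly supported function of $z$ that equals $1$ on an open ball containing all these states. The trajectories do not change, and the new block satisfies Assumption 3.1. ∎

### SM2.4. Proof of Proposition 3.4

Let $r=2t_0+1$ and $m=r+2$. Let $\Gamma$ be the path on $4m$ vertices. Let $\Gamma'$ be the disjoint union of a path and a cycle, each on $2m$ vertices. Both graphs are bipartite, with sides $V_1,V_2$ of size $2m$ and with one endpoint on each side.

To form $W_n$ and $W_n'$, replace each vertex by $n$ layers, placing the copies of $V_1$ first. Set $a=b=1$. Let $K_{lj}=1$ when $j$ is a copy of some $u\in V_1$ and $l$ is a copy of a neighbor of $u$, and let $K_{lj}=0$ otherwise.

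The averaged network is constant on the copies of each vertex and does not depend on $n$. With $g=\nabla\ell_t(\bar y^t)$, it reads, for $u\in V_1$ and $v\in V_2$,
$$\bar z_u=x,\qquad\bar z_v=x+\frac1{4m}\sum_{u\sim v}\mathbb E_\omega f(x,\bar\theta_u),$$
$$\bar p_v=g,\qquad\bar p_u=g+\frac1{4m}\sum_{v\sim u}\mathbb E_\omega\partial_zf(\bar z_v,\bar\theta_v)^\top g .$$
Given the earlier outputs, $\bar\theta^t$ at a vertex is therefore determined by the ball of radius $2t$ around it, with sides marked. Likewise, $\bar y^t$ is determined by the multiset of balls of radius $2t+1$.

The two graphs have the same multiset of balls of radius $r$. Indeed, for each endpoint and each $i<r$, there is one vertex at distance $i$ from it. Every other vertex is the center of a ball that is a path on $2r+1$ vertices. By induction, $\bar y^t$ is the same for both graphs when $t\le t_0$. Lemma SM1.3 transfers this to $y^t$.

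Now take a path with $N$ edges and its two alternating orientations, with $\alpha\equiv0$ and $\beta\equiv1$. Both trees are admissible. The sum of their densities is $(4m)^{-N-1}$ times the number of walks of length $N$ in the graph. This number is at least $2m\,2^N$ in $\Gamma'$. In $\Gamma$ it is at most $4m\lambda^N$, where $\lambda=2\cos\frac{\pi}{4m+1}<2$ is the spectral radius of the path. For large $N$, the sums differ by an amount independent of $n$. By Corollary 3.3, the sequences do not train alike. ∎

## SM3. Proof of Theorem 3.5(b)

Assume statement 3, and let $W_n^{\rm res}$ be the ResNet with the depth of $W_n$. By part (a), the outputs of $W_n^{\rm res}$ also converge to those of the neural ODE. For weights $\nu\le2$, Theorem 3.2(b) uses only steps $0$ and $1$. Hence
$$D_T(W_n)-D_T(W_n^{\rm res})\to0\quad\text{for all admissible }T\text{ of weight at most }2. \tag{SM.5}$$

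Fix a polynomial $\psi$ and consider the five quantities
$$\langle(b-1)^2\rangle,\qquad\langle b\,(a-1)^2\rangle,\qquad\langle b\,\psi(\tau)\rangle-\int_0^1\psi,$$
$$\Big\langle b\,\Big(\mathcal K\psi(\tau)-\int_0^\tau\psi\Big)^2\Big\rangle,\qquad\Big\langle\Big(\mathcal K^*\big(b\,\psi(\tau)\big)-b\int_\tau^1\psi\Big)^2\Big\rangle .$$
Recall that $\tau=\mathcal K1$, and note that the integrals are polynomials in $\tau$. By (R1)–(R3), each quantity is a constant plus a fixed linear combination of admissible densities of weight at most two. Each tends to zero along $W_n^{\rm res}$, because $\psi|_J$ is a multiple of an element of $\mathcal B$. By (SM.5), each also tends to zero along $W_n$.

The first quantity gives $\|b-1\|\to0$. All the arrays involved are uniformly bounded, and $\|\mathcal K^*\|_{\rm op}\le\Lambda$. So we may replace $b$ by $1$ in the other four. Thus $\|a-1\|\to0$, and the expression in braces in the definition of $\Delta$ tends to zero for every polynomial $\psi$.

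That expression is a seminorm in $\psi$, bounded by $C\sup_J|\psi|$ uniformly on $\mathcal W_\Lambda$. By the Arzelà–Ascoli and Weierstrass theorems, $\mathcal B$ has a finite $\varepsilon$-net of polynomials for every $\varepsilon>0$. The convergence is therefore uniform on $\mathcal B$, and $\Delta(W_n)\to0$. ∎

## SM4. Proof of Theorem 3.6

### SM4.1. Triangular low-rank approximation

Let $\Pi$ keep the strictly lower triangular part of a matrix. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

**Lemma SM4.1.** *Let $W\in\mathcal W_\Lambda$ and $k\ge1$. There is a matrix $X$ of rank at most $k$ with $\|\mathcal K-\Pi X\|_{\rm op}\le\Lambda/\sqrt k$. Moreover, each row and column of $\Pi X$ has Euclidean norm at most that of the same row or column of $\mathcal K$.*

Factoring $X_{lj}=h\,r_l^\top w_j$ gives the vectors used in Section 3.3.

*Proof.* Put $\lambda=\Lambda/\sqrt k$, and let $X$ minimize the convex coercive function
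$$\tfrac12\|\mathcal K-\Pi X\|_F^2+\lambda\|X\|_* .$$
Let $X=U\Sigma V^\top$ be its compact singular value decomposition. Set $N=\mathcal K-\Pi X$, so that $N=\Pi N$. Optimality says that $N/\lambda$ is a subgradient of the nuclear norm at $X$. By Watson's description of these subgradients [30],
$$N=\lambda(UV^\top+B),\qquad U^\top B=0,\quad BV=0,\quad\|B\|_{\rm op}\le1 .$$
It follows that $\|N\|_{\rm op}\le\lambda$ and $\|N\|_F^2\ge\lambda^2\operatorname{rank}X$. Also, $NX^\top=\lambda U\Sigma U^\top$ and $X^\top N=\lambda V\Sigma V^\top$ are positive semidefinite.

Since $N=\Pi N$, the inner product of the $l$-th rows of $N$ and $\Pi X$ equals $(NX^\top)_{ll}\ge0$. Therefore
$$|\mathcal K_{l,\cdot}|^2\ge|N_{l,\cdot}|^2+|(\Pi X)_{l,\cdot}|^2 .$$
This proves the row bound, and $X^\top N$ gives the column bound in the same way. Summing over $l$ yields
$$\lambda^2\operatorname{rank}X\le\|N\|_F^2\le\|\mathcal K\|_F^2\le\Lambda^2 .$$
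Hence $\operatorname{rank}X\le k$. ∎

### SM4.2. The lower bound

**Sign vectors.** Let $m=4k$. We use the standard construction of four-wise independent signs [1]. Take a field $\mathbb F$ of characteristic two with $m<|\mathbb F|\le2m$, and distinct nonzero elements $\xi_1,\dots,\xi_m$. For $(c,c')\in\mathbb F^2$, set
$$\epsilon_i=(-1)^{\operatorname{Tr}(c\xi_i+c'\xi_i^3)} .$$
No nonempty set of at most four of the $\xi_i$ has $\sum\xi_i=\sum\xi_i^3=0$. Otherwise its second and fourth power sums would vanish too, contradicting the invertibility of a Vandermonde matrix. So a uniform choice from this list of $n=|\mathbb F|^2\le64k^2$ vectors has four-wise independent uniform signs.

For $v\in\mathbb R^m$ we then have $\mathbb E(\epsilon^\top v)^2=|v|^2$ and $\mathbb E(\epsilon^\top v)^4\le3|v|^4$. Hölder's inequality gives
$$\frac1n\sum_\epsilon|\epsilon^\top v|\ge\frac{|v|}{\sqrt3}. \tag{SM.6}$$

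**The wiring.** Among the first $\lfloor L/2\rfloor$ layers, choose $m$ disjoint groups of size $q_1=\lfloor L/(2m)\rfloor$, indexed by $i$. Among the remaining layers, choose $n$ disjoint groups of size $q_2=\lfloor L/(2n)\rfloor$, indexed by the vectors $\epsilon$ in the list. Since $L\ge128k^2$, both sizes are at least one, and
$$hq_1\ge\frac1{4m},\qquad hq_2\ge\frac1{4n}.$$
Set $a=b=1$. Let $K_{lj}=\epsilon_i$ when $j$ is in group $i$ and $l$ is in group $\epsilon$, and let $K_{lj}=0$ otherwise. This wiring lies in $\mathcal W_1$.

Given $v\in[-1,1]^m$ and $u\in[-1,1]^n$, put $\theta_j=(v_i,0)$ on group $i$, $\theta_l=(0,u_\epsilon)$ on group $\epsilon$, and zero elsewhere. Then
$$y^{(2)}(v,u)=h^2q_1q_2\sum_\epsilon u_\epsilon\,\epsilon^\top v .$$
The parameters of the first half depend only on $v$, so we write $g(v)$.

**Two indistinguishable parameters.** For $\zeta$ on the unit sphere of $\mathbb R^{2k+1}$, split $[0,m]$ into consecutive intervals $I_0,\dots,I_{2k}$ of lengths $m\zeta_j^2$. Define
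$$v_i(\zeta)=\sum_j\operatorname{sign}(\zeta_j)\,\big|I_j\cap[i-1,i]\big| .$$
The map $\zeta\mapsto v(\zeta)$ is continuous and odd, with values in $[-1,1]^m$. At most $2k$ of the cells $(i-1,i)$ contain a cut point. So at least $2k$ coordinates equal $\pm1$, and $|v(\zeta)|\ge\sqrt{2k}$.

By the Borsuk–Ulam theorem, every continuous map from this sphere to $\mathbb R^{2k}$ agrees on some antipodal pair. Hence there is $v=v(\zeta)$ with $g(v)=g(-v)$.

Take $u_\epsilon=\operatorname{sign}(\epsilon^\top v)$. The competing map $G$ returns the same value at $(v,u)$ and at $(-v,u)$. On the other hand, (SM.6) gives
$$y^{(2)}(v,u)=-y^{(2)}(-v,u)\ge\frac1{16m}\sqrt{\frac{2k}3}=\frac{\sqrt{2/3}}{64\sqrt k}>\frac1{80\sqrt k}.$$
At one of these two points, the error exceeds $1/(80\sqrt k)$. ∎
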